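# Exact Uniform Error and Minimax Constant for Local Fréchet Regression with Riemannian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform theory of local Fréchet regression, with predictors on a Riemannian manifold and responses in a metric space, bounds the order of the estimation error. We determine its leading term. We first obtain the uniform rate of Im and Jeon (2026) under weaker assumptions. When the Fréchet mean is stable under small reweightings and the loss satisfies a complexity condition, we show that the uniform error equals an explicit deterministic quantity up to a remainder of smaller order than that rate. Under a quadratic margin we also find the exact constant of the minimax risk. Local linear estimators with signed kernels come arbitrarily close to this constant, whereas those with nonnegative kernels do not. The results require no tangent structure on the response space, and they cover Wasserstein, manifold and tree-space responses.

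## 1 Introduction

Many regression problems relate two variables, neither of which is a vector. A diffusion tensor may be used to predict a distribution, or a rotation to predict a direction. The regression function is then a conditional Fréchet mean, and a natural measure of accuracy is its largest estimation error over a region of predictor values.

Petersen and Müller (2019) introduced local Fréchet regression for Euclidean predictors. Chen and Müller (2022) gave uniform rates, and Schötz (2022) gave finite-sample bounds. Im and Jeon (2026), hereafter IJ, constructed local constant and local linear estimators for predictors on a $d$-dimensional Riemannian manifold. Under a margin condition with exponent $\beta$, their Theorem 4.4 bounds the uniform error by $O_{\mathbb P}(r_n)$, where
$$
r_n:=\epsilon_n^{1/(\beta-1)},\qquad \epsilon_n:=h^2+\Big(\frac{\log n}{nh^d}\Big)^{1/2}. \tag{1.1}
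$$
They leave open a matching lower bound and a comparison of leading constants.

Since then, Im (2026) has obtained uniform rates on products of spheres, including Wasserstein and unbounded responses. Schötz (2026) and Im and Kurisu (2026) proved pointwise bounds without entropy conditions, and the latter paper also gives pointwise minimax lower bounds of the correct order. These results do not identify the limit of the normalized uniform error.

More is known for real responses. Laws of the logarithm give the exact uniform fluctuation of kernel estimators (Deheuvels and Mason, 1992; Einmahl and Mason, 2000; Mason, 2004). Exact sup-norm minimax constants were found by Korostelev (1993) and Donoho (1994). They were extended to random designs by Gaïffas (2007) and to manifold predictors by Bubenik et al. (2010). The target in that work is linear in the conditional law. A Fréchet mean is nonlinear, and it need not be differentiable.

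We prove three results.

1. The rate (1.1) holds almost surely, on every complete smooth manifold, for kernels of bounded variation. We need no VC conditions, no domination of the conditional laws, and no assumptions on localized or empirical minimizers. This statement contains Theorem 4.4 of IJ.
2. Under additional response-side conditions, the uniform error equals $\varrho_n+o_{\mathbb P}(r_n)$, where $\varrho_n$ is a deterministic $\chi^2$-modulus of the Fréchet mean. The evaluation region may be any compact set.
3. For $\beta=2$, the minimax constant is the product of a scalar optimal recovery constant and the Lipschitz constant of the Fréchet mean in the $\chi^2$ geometry. A suitable signed kernel has a strictly smaller worst-case constant than the estimators of IJ, whatever their kernel and bandwidth.

The last two are the main results. Their proofs show that the sampling noise acts on the Fréchet objective like a reweighting of the conditional law. Conversely, a prescribed reweighting of admissible size is realized in some kernel window. This follows the pattern of the functional laws of the logarithm cited above. Moduli of continuity of this kind go back to Donoho and Liu (1991). The optimal recovery duality and the many-bump lower bound follow Donoho (1994) and Korostelev (1993).

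Section 2 fixes notation, Section 3 defines the estimators, and Section 4 states the results. Section 5 discusses their limits. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Riemannian Geometry

Let $(\mathcal M,g)$ be a connected, complete, smooth $d$-dimensional Riemannian manifold without boundary, with volume measure $v_g$. Fix a nonempty compact set $\mathcal K\subset\mathcal M$ and a number $\rho>0$ below the injectivity radius on $\mathcal K$. Let $\mathcal K^\rho$ be the closed $\rho$-neighborhood of $\mathcal K$.

An orthonormal basis identifies $T_x\mathcal M$ with $\mathbb R^d$. The volume density $\theta_x$ is defined by $dv_g(z)=\theta_x(z)\,du$ for $z=\mathrm{Exp}_x u$. In these coordinates, uniformly in $x\in\mathcal K$, the metric is $I+O(|u|^2)$, the Christoffel symbols are $O(|u|)$, and $\theta_x=1+O(|u|^2)$.

Given a bandwidth $h$, call $S\subset\mathcal K$ *separated* if its pairwise distances exceed $2h$. By volume comparison, $|S|\le Ch^{-d}$. A *cell* is a set $\mathcal K\cap\overline B(x_0,2h)$ with $x_0\in\mathcal K$. Any subset of $\mathcal K$ is covered by the cells centered at one of its maximal separated subsets.

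### 2.2 Fréchet Means and Reweighting

Let $(\mathbb M,d_{\mathbb M})$ be a separable metric space of diameter $D<\infty$, and put $\ell_y:=d_{\mathbb M}^2(y,\cdot)$. For a finite signed measure $\mu$ on $\mathbb M$, write $\mu\phi:=\int\phi\,d\mu$, $\|\mu\|_{\rm TV}:=|\mu|(\mathbb M)$, and
$$
\|\mu\|_*:=\sup_{y\ne y'}\frac{|\mu(\ell_y-\ell_{y'})|}{d_{\mathbb M}(y,y')}\le 2D\|\mu\|_{\rm TV}.
$$
The standard deviation of $\phi$ under a law $Q$ is denoted by $\mathrm{sd}_Q\phi$.

For $c>0$ and $\beta>1$, let $\mathcal V(c,\beta)$ be the set of laws $Q$ having a Fréchet mean $m(Q)$ such that
$$
Q\ell_y-Q\ell_{m(Q)}\ge c\,d_{\mathbb M}(y,m(Q))^\beta,\qquad y\in\mathbb M .
$$
Adding this inequality for two laws $Q,Q'\in\mathcal V(c,\beta)$ gives
$$
c\,d_{\mathbb M}(m(Q),m(Q'))^{\beta-1}\le\|Q-Q'\|_* . \tag{2.1}
$$
For $\delta\in(0,1)$, the set of $\delta$-reweightings of $Q$ is
$$
\mathcal N_\delta(Q):=\{(1+\xi)Q:\ Q\xi=0,\ |\xi|\le\delta\}.
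$$

## 3 Problem Setting and Estimators

### 3.1 Problem Setting

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathcal M\times\mathbb M$. The predictor has density $f$ with respect to $v_g$, and $P_z$ denotes the law of $Y$ given $X=z$. The target is $m_\oplus(x):=m(P_x)$.

### 3.2 Local Constant and Local Linear Estimators

Let $K:[0,\infty)\to\mathbb R$ vanish on $(1,\infty)$. Put
$$
u_x(z):=h^{-1}\mathrm{Log}_xz,\qquad \mathcal L_x(z):=\theta_x(z)^{-1}K(d_{\mathcal M}(x,z)/h),
$$
with both set to zero outside the normal neighborhood of $x$. Let $U_i:=1$ for the local constant estimator ($s=0$), and $U_i:=(1,u_x(X_i)^\top)^\top$ for the local linear estimator ($s=1$). With $e_1$ the first unit vector, define
$$
w_i(x):=e_1^\top\Big(\sum_j\mathcal L_x(X_j)U_jU_j^\top\Big)^{-1}U_i\,\mathcal L_x(X_i),\qquad \hat P_x:=\sum_iw_i(x)\delta_{Y_i}.
$$
These are the weights of IJ, except that $K$ may change sign. They sum to one and do not depend on the basis. If $s=1$, then $\sum_iw_i(x)u_x(X_i)=0$.

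The estimator $\hat m_{h,s}(x)$ is any point that minimizes $y\mapsto\hat P_x\ell_y$ up to an error $e^{-n}$. Such a point always exists, and exact minimizers qualify. If the weights are undefined, the estimator is arbitrary. We study
$$
\Delta_n:=\sup_{x\in\mathcal K}d_{\mathbb M}(\hat m_{h,s}(x),m_\oplus(x)).
$$

Let $\nu_x$ be the signed measure of total mass one on the unit ball whose density is proportional to $K(|u|)f(\mathrm{Exp}_xhu)^{1-s}$. The smoothed conditional law is
$$
\tilde P_x:=\int P_{\mathrm{Exp}_xhu}\,d\nu_x(u).
$$

## 4 Asymptotic Theory

For a radial profile $\varphi$, write $\|\varphi\|_2^2:=\int_{\mathbb R^d}\varphi(|u|)^2du$. Suprema of empirical processes are assumed to agree almost surely with suprema over countable subfamilies. This is automatic when $K$ is continuous. Outer probability is used where necessary.

### 4.1 Uniform Convergence Rate

**Condition K1.** The kernel is bounded and measurable, with $\int K(|u|)du=1$ and $\kappa_2:=\int u_1^2K(|u|)du\ne0$. Either $K$ has bounded variation, or the class $\{\mathcal L_x:x\in\mathcal K\}$ is of VC type uniformly in small $h$.

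The second alternative is included so that all kernels allowed by IJ are covered. The first places no restriction on the manifold. For density estimation on manifolds without VC conditions, see Wu and Wu (2022).

**Condition B1.** $h\to0$ and $nh^d/\log n\to\infty$.

**Condition D1.** The density $f$ is continuous on $\mathcal K^\rho$ and positive on $\mathcal K$. If $s=0$, it is also Lipschitz on $\mathcal K^\rho$.

**Condition D2.** The functions $z\mapsto P_z(\ell_y-\ell_{y'})/d_{\mathbb M}(y,y')$, $y\ne y'$, are twice differentiable on the open $\rho$-neighborhood of $\mathcal K$, with uniformly bounded gradients and Hessians.

Condition D2 needs no dominating measure. Im and Kurisu (2026) use a pointwise condition of the same kind.

**Condition M1.** There are $c>0$ and $\beta>1$ such that $P_x\in\mathcal V(c,\beta)$ for all $x\in\mathcal K$.

For a class $\mathcal F$ of functions on $\mathbb M$ and independent random signs $\varepsilon_i$, let
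$$
\mathfrak R_k(\mathcal F):=\sup_{\omega_1,\dots,\omega_k\in\mathbb M}\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_{i\le k}\varepsilon_i\phi(\omega_i)\Big|.
$$
Fix $r_0>0$ and a set $\mathbb M_0$ with $m_\oplus(\mathcal K)\subset\mathbb M_0\subset\mathbb M$. Define
$$
\mathcal G(r):=\Big\{\frac{\ell_y-\ell_{y'}}{d_{\mathbb M}(y,y')+r}:\ y'\in\mathbb M_0,\ d_{\mathbb M}(y,y')\le r_0\Big\},\qquad J(r):=\sup_{k\ge1}\frac{\mathfrak R_k(\mathcal G(r))}{\sqrt k}.
$$

**Condition M2.** $\mathfrak R_k(\{\ell_y:y\in\mathbb M\})=o(k)$ as $k\to\infty$, and $J(r)=O(\sqrt{\log(1/r)})$ as $r\downarrow0$.

**Theorem 4.1 (Uniform convergence rate).** *Assume Conditions K1, B1, D1, D2, M1 and M2. There is $C<\infty$ such that*
$$
\mathbb P(\Delta_n>Cr_n)\le n^{-2}
$$
*for all large $n$. In particular, $\Delta_n=O(r_n)$ almost surely.*

By Proposition E.1, the hypotheses of Theorem 4.4 of IJ imply these conditions. Their multiplier condition U-K2 is not needed, nor are the parts of U-M2 and U-M3 that concern localized and empirical objectives. The local linear estimator also needs no derivative of $f$.

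### 4.2 Exact Uniform Error

In this subsection $K\ge0$, as in IJ, so that $\tilde P_x$ is a probability measure.

**Condition D3.** The map $z\mapsto P_z$ is continuous in total variation on $\mathcal K^\rho$.

**Condition M3.** $J(r)=o(\sqrt{\log(1/r)})$ as $r\downarrow0$.

**Condition M4.** For some $\delta_0\in(0,1)$, all small $h$ and all $x\in\mathcal K$, we have $\mathcal N_{\delta_0}(\tilde P_x)\subset\mathcal V(c,\beta)$.

Condition D3 follows from Condition U-D2 of IJ. Conditions M3 and M4 are additional.

**Remark 4.1 (Examples).** By Proposition E.2, Conditions M2 and M3 hold for bounded subsets of Hilbert spaces, including the Wasserstein space $\mathcal W_2([a,b])$. They also hold for bounded subsets of spheres, of affine-invariant positive definite cones, and of phylogenetic tree spaces.

Conditions M1 and M4 hold with $(c,\beta)=(1,2)$ in every bounded Hadamard space (Sturm, 2003, Proposition 4.4). They hold with $\beta=2$ on closed convex sets of circumradius below $\pi/2$ in complete CAT(1) spaces (Schötz, 2026).

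Define $\sigma_n^2(x):=\|K\|_2^2/\{nh^df(x)\}$. For $t\ge0$, let
$$
W_n(x,t):=\sup\big\{d_{\mathbb M}(m(Q),m_\oplus(x)):\ Q=(1+\xi)\tilde P_x\in\mathcal N_{\delta_0}(\tilde P_x),\ \tilde P_x\xi^2\le2t\sigma_n^2(x)\big\}.
$$
This is the largest error produced by a law in a $\chi^2$-ball around $\tilde P_x$. Put
$$
\varrho_n:=\sup_S\ \min_{x\in S}W_n(x,\log|S|), \tag{4.1}
$$
where $S$ ranges over the nonempty separated subsets of $\mathcal K$.

**Theorem 4.2 (Exact uniform error).** *Assume the conditions of Theorem 4.1, $K\ge0$, and Conditions D3, M3 and M4. Then*
$$
\Delta_n=\varrho_n+o_{\mathbb P}(r_n).
$$

The theorem requires no regularity of $\mathcal K$ or of $x\mapsto W_n(x,t)$. A part of $\mathcal K$ where the mean is sensitive contributes to (4.1) according to the number of disjoint kernel windows it contains.

The formula takes a closed form in the following two cases.

- **(H)** $\mathbb M$ is a closed bounded convex subset of a separable Hilbert space. Put $I_x(\omega):=\omega-m_\oplus(x)$.
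- **(R)** $\mathbb M$ is a compact subset of a complete Riemannian manifold and contains no pair of cut points. Condition M1 holds with $\beta=2$, and $m_\oplus(\mathcal K)$ lies in the interior of $\mathbb M$. Put $I_x(\omega):=2H_x^{-1}\mathrm{Log}_{m_\oplus(x)}\omega$, where $H_x$ is the Hessian of $y\mapsto P_x\ell_y$ at $m_\oplus(x)$.

Let $V_x$ be the covariance operator of $I_x$ under $P_x$. Let $\Gamma_x(z):=P_zI_x$ and
$$
b_s(x):=\kappa_2\Big\{\tfrac12\operatorname{tr}\nabla^2\Gamma_x+(1-s)\,\partial_{\nabla\log f}\Gamma_x\Big\}(x).
$$

**Corollary 4.1.** *Assume (H) or (R), $K\ge0$, and Conditions K1, B1 and D1–D3. Suppose that $\mathcal K$ is the closure of its interior, that the first two $z$-derivatives of $\Gamma_x(z)$ exist and are jointly continuous, and that $f$ is $C^1$ if $s=0$. Then*
$$
\Delta_n=\sup_{x\in\mathcal K}\sup_{|e|=1}\Bigg\{h^2\langle e,b_s(x)\rangle+\sqrt{\frac{2d\,\|K\|_2^2\log(1/h)}{nh^df(x)}\,\langle e,V_xe\rangle}\Bigg\}+o_{\mathbb P}(\epsilon_n).
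$$

To first order, the two estimators therefore differ only through the design-gradient term in $b_0$.

### 4.3 Exact Minimax Risk

Fix $f$, a number $L>0$, and a nonempty set $\mathcal Q$ of laws on $\mathbb M$. Let $\mathfrak P_\delta$ be the class of models with design density $f$ that have the following two properties.

- Every $P_z$ lies in $\mathcal N_\delta(Q)$ for some $Q\in\mathcal Q$.
- For every bounded measurable $\phi$, the function $z\mapsto P_z\phi$ is twice differentiable on the open $\rho$-neighborhood of $\mathcal K$, and
$$
\|\nabla_z^2P_z\phi\|_{\rm op}\le L\,\mathrm{sd}_{P_z}\phi. \tag{4.2}
$$

In the setting of IJ, with density ratios $g_\omega$, the Cauchy–Schwarz inequality gives (4.2) whenever $\int\|\nabla^2g_\omega(z)\|_{\rm op}^2\,g_\omega(z)^{-1}dP_Y(\omega)\le L^2$.

The maximal and minimax risks are
$$
\mathcal R_{n,\delta}(\hat m):=\sup_{\mathfrak P_\delta}\mathbb E\sup_{x\in\mathcal K}d_{\mathbb M}(\hat m(x),m_\oplus(x)),\qquad \mathcal R^*_{n,\delta}:=\inf_{\hat m}\mathcal R_{n,\delta}(\hat m),
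$$
where the infimum is over all estimators. With $f_{\min}:=\min_{\mathcal K}f$, put
$$
v_n^2:=\frac{2d}{d+4}\,\frac{\log n}{nf_{\min}},\qquad \psi_n:=L^{d/(d+4)}v_n^{4/(d+4)}.
$$

The response space enters through
$$
\Lambda_\delta:=\sup\frac{d_{\mathbb M}\big(m((1+\xi)Q),\,m((1+\xi')Q)\big)}{\|\xi-\xi'\|_{L^2(Q)}},\qquad \Lambda:=\lim_{\delta\downarrow0}\Lambda_\delta .
$$
Here the supremum is over $Q\in\mathcal Q$ and pairs of distinct members of $\mathcal N_\delta(Q)$. The predictor dimension enters through
$$
\mathsf A_d:=\sup\{\varphi(0):\ \varphi\in C_c^\infty(\mathbb R)\text{ even},\ |\varphi''|\le1,\ \|\varphi\|_2\le1\}.
$$
For a kernel $K$, define $k_K(\tau):=\int(|u|-\tau)_+K(|u|)du$ and
$$
\mathsf B(K):=\int_0^\infty|k_K(\tau)|\,d\tau,\qquad \mathsf A(K):=\min_{\kappa>0}\big\{\kappa^2\mathsf B(K)+\kappa^{-d/2}\|K\|_2\big\}. \tag{4.3}
$$

**Theorem 4.3 (Exact minimax risk).** *Let $\mathcal K$ be the closure of its interior, and let $f$ satisfy Condition D1 for $s=1$. Suppose that, for some $\delta_0\in(0,1)$, we have $\mathcal N_{\delta_0}(Q)\subset\mathcal V(c,2)$ for all $Q\in\mathcal Q$. Assume Conditions M2 and M3, with $\mathbb M_0$ containing the means of all these laws. Let $0<\delta\le\delta_0/2$.*

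*(i) The minimax risk satisfies*
$$
\Lambda\mathsf A_d\le\liminf_n\frac{\mathcal R^*_{n,\delta}}{\psi_n}\le\limsup_n\frac{\mathcal R^*_{n,\delta}}{\psi_n}\le\sqrt{1+\delta}\,\Lambda_{2\delta}\,\mathsf A_d ,
$$
*and the upper bound tends to $\Lambda\mathsf A_d$ as $\delta\downarrow0$. If $\mathcal Q$ is closed under reweighting, then $\mathcal R^*_{n,\delta}/\psi_n\to\Lambda\mathsf A_d$.*

*(ii) Let $K$ satisfy Condition K1, and let $h=\kappa(v_n/L)^{2/(d+4)}$ with $\kappa$ optimal in (4.3). Then*
$$
\limsup_n\frac{\mathcal R_{n,\delta}(\hat m_{h,1})}{\psi_n}\le\sqrt{1+\delta}\,\Lambda_{2\delta}\,\mathsf A(K).
$$
*The infimum of $\mathsf A(K)$ over Lipschitz kernels satisfying Condition K1 is $\mathsf A_d$.*

*(iii) If $K\ge0$ and Conditions K1, B1 and D1 hold, then for either value of $s$,*
$$
\liminf_n\frac{\mathcal R_{n,\delta}(\hat m_{h,s})}{\psi_n}\ge\Lambda\mathsf A_d^+,\qquad \mathsf A_d^+:=\Big\{\frac{(d+2)(d+4)}{2^{3+d/2}\,\mathsf v_d}\Big\}^{2/(d+4)}>\mathsf A_d ,
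$$
*where $\mathsf v_d$ is the volume of the Euclidean unit ball. The Epanechnikov kernel has $\mathsf A(K)=\mathsf A_d^+$.*

By (2.1), $\Lambda_{\delta_0}\le2D/c$, so these constants are finite. The curvature of $\mathcal M$ does not appear in them. In nonpositively curved response spaces, $\Lambda$ can be computed.

**Corollary 4.2.** *Let $\mathcal K$ and $f$ be as in Theorem 4.3. Let $\mathbb M$ be a bounded Hadamard space satisfying Conditions M2 and M3 with $\mathbb M_0=\mathbb M$. If $\mathcal Q$ is the set of laws with Fréchet variance at most $\sigma^2$, then $\Lambda=\min(\sigma,D/2)$. If $\mathcal Q$ is the set of all laws, then*
$$
\mathcal R^*_{n,\delta}=\{1+o(1)\}\,\frac D2\,\mathsf A_d\,L^{d/(d+4)}\Big(\frac{2d}{d+4}\,\frac{\log n}{nf_{\min}}\Big)^{2/(d+4)}.
$$

This applies to $\mathcal W_2([a,b])$, where $D=b-a$. It also applies to closed balls in positive definite cones and in tree spaces.

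## 5 Discussion and Future Work

Theorems 4.2 and 4.3 replace an upper rate by a leading term and a minimax constant. In both, the response geometry acts only through the displacement of the Fréchet mean under reweighting.

Theorem 4.1 holds throughout the setting of IJ. The exact results need Condition M3 and a margin that survives small reweightings, and we do not claim them under the hypotheses of IJ alone. All results assume a bounded response space. The minimax theorem concerns $\beta=2$, and its bandwidth depends on $L$ and $f_{\min}$. Adaptive bandwidths, minimax constants for other margins, and the limit distribution of $\Delta_n-\varrho_n$ are not treated here.

# Appendix

Constants $C$ do not depend on $n$, on $x$, or on the auxiliary parameter $\eta\in(0,1)$. Terms $o(\cdot)$ are uniform in $x\in\mathcal K$ for fixed $\eta$. The proofs allow the conditional laws to depend on $n$, provided that the constants in the conditions and the modulus of continuity in D3 do not. The bounds are therefore uniform over such classes of models.

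Put $N:=nh^d$, $\lambda_n:=(\log n/N)^{1/2}$, and
$$
\gamma_n^2:=\epsilon_n+\sup_k\frac{\mathfrak R_k(\{\ell_y\})}{k+N}.
$$
By Condition M2, $\gamma_n\to0$. Define
$$
\mathcal G_n:=\mathcal G(r_n)\cup\{(\epsilon_n/\gamma_n)(\ell_y-\ell_{y'}):y,y'\in\mathbb M\},\qquad \|\mu\|_n:=\sup_{\phi\in\mathcal G_n}|\mu\phi|,
$$
and let $\Phi_n$ be the absolutely convex hull of $\mathcal G_n$. Since $\epsilon_n/\gamma_n\to0$, for large $n$ we have $\|\mu\|_n\le\|\mu\|_*$, and $|\phi|\le2D$ for $\phi\in\Phi_n$. Also, $\log(1/r_n)\le C\log n$.

## A Auxiliary Results

We use three standard tools.

First, let $T$ be the supremum of $|\sum_iF(X_i,Y_i)|$ over a class of centered functions with $|F|\le b$ and $n\mathbb EF^2\le v$. The inequality of Bousquet (2002) states that $T\le\mathbb ET+\sqrt{2t(v+2b\mathbb ET)}+bt/3$ with probability at least $1-e^{-t}$. Hence
$$
\mathbb P\big(T>\sqrt{2tv}+2\mathbb ET+2bt\big)\le e^{-t}. \tag{A.1}
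$$

Second, let $\mathcal A,\mathcal A'\subset[-b,b]^k$. Polarization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\mathbb E\sup_{a\in\mathcal A,\,a'\in\mathcal A'}\Big|\sum_i\varepsilon_ia_ia'_i\Big|\le Cb\Big(\mathbb E\sup_{a\in\mathcal A}\Big|\sum_i\varepsilon_ia_i\Big|+\mathbb E\sup_{a'\in\mathcal A'}\Big|\sum_i\varepsilon_ia'_i\Big|\Big). \tag{A.2}
$$

Third, we use entropy integrals (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.14.2). For a class bounded by $b$, the expected supremum of Rademacher sums over $k$ points is at most $C\sqrt k\int_0^b\sqrt{1+\log\mathsf N(\tau)}\,d\tau$, where $\mathsf N$ is the empirical $L^2$ covering number. The same bound holds for centered i.i.d. sums, with $L^2$ bracketing numbers and with $b$ the $L^2$ norm of an envelope.

**Lemma A.1 (Stability of minimizers).** *Fix $A,a>0$. The following holds for large $n$. Let $Q\in\mathcal V(c,\beta)$, and suppose that $m(Q)$ lies within $Ar_n$ of some $y_0\in\mathbb M_0$. Suppose that $\|\mu-Q\|_n\le a\epsilon_n$ and that $\hat y$ minimizes $\mu\ell_y$ up to $e^{-n}$. Then*
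$$
d_{\mathbb M}(\hat y,m(Q))\le C_A\max\{a^{1/\beta},a^{1/(\beta-1)}\}\,r_n .
$$

*Proof.* Write the distance as $\tau r_n$. The margin and approximate optimality give
$$
c(\tau r_n)^\beta\le(Q-\mu)(\ell_{\hat y}-\ell_{m(Q)})+e^{-n}.
$$
By the second part of $\mathcal G_n$, the right side is at most $a\gamma_n+e^{-n}=o(1)$. Hence both $\hat y$ and $m(Q)$ lie within $r_0$ of $y_0$.

Now add and subtract $\ell_{y_0}$ and use $\mathcal G(r_n)$. The right side is at most $a\epsilon_nr_n(\tau+2A+2)+e^{-n}$. Since $\epsilon_nr_n=r_n^\beta$, we obtain $c\tau^\beta\le a(\tau+2A+3)$, which implies the claim. ∎

**Lemma A.2 (Representation by reweighting).** *Let $Q$ be a law and let $a,b\ge0$.*

*(i) If $Q\xi=0$ and $Q\xi^2\le a^2$, there is $\xi'$ with $Q\xi'=0$, $Q\xi'^2\le a^2$, $|\xi'|\le2a/\eta$ and $Q|\xi-\xi'|\le2\eta a$.*

*(ii) Suppose that $\mu\phi\le a\,\mathrm{sd}_Q\phi+b$ for all $\phi\in\Phi_n$. Then there is $\xi$ with $Q\xi=0$, $Q\xi^2\le a^2$, $|\xi|\le2a/\eta$ and $\|\mu-\xi Q\|_n\le b+4D\eta a$.*

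*Proof.* For (i), center $\xi\mathbf 1\{|\xi|\le a/\eta\}$ and use $Q(|\xi|\mathbf 1\{|\xi|>a/\eta\})\le\eta a$.

For (ii), the set $\{\xi:Q\xi=0,\ Q\xi^2\le a^2\}$ is convex and weakly compact in $L^2(Q)$. The minimax theorem of Sion (1958) gives
$$
\min_\xi\sup_{\phi\in\Phi_n}\{\mu\phi-Q(\xi\phi)\}=\sup_{\phi\in\Phi_n}\{\mu\phi-a\,\mathrm{sd}_Q\phi\}\le b .
$$
Apply (i) to a minimizer. ∎

**Lemma A.3 (Likelihood ratios).** *Suppose that $P_z\Xi(z,\cdot)=0$ for all $z$, that $\|\Xi\|_\infty=o(1)$, and that $V:=n\mathbb E\,\Xi(X,Y)^2=O(\log n)$. Let $\Pi:=\prod_i\{1+\Xi(X_i,Y_i)\}$. Then $\log\Pi=-V/2+o_{\mathbb P}(\log n)$ under $\mathbb P$, and $\log\Pi=V/2+o_{\mathbb P}(\log n)$ under the tilted law $\Pi\cdot\mathbb P$. The design has the same distribution under both laws.*

*Proof.* By Taylor's formula, $\mathbb E\log(1+\Xi)=-\{\frac12+o(1)\}\mathbb E\Xi^2$ and $\mathbb E(1+\Xi)\log(1+\Xi)=\{\frac12+o(1)\}\mathbb E\Xi^2$. Under either law, $\log\Pi$ has variance $O(V)$, so Chebyshev's inequality applies. The last claim follows from $P_z\Xi(z,\cdot)=0$. ∎

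## B Proof of the Uniform Convergence Rate

Fix finitely many smooth local orthonormal frames such that, for small $h$, every cell lies in a fixed compact part of the domain of one of them. On each cell we use that frame. For a multi-index $\alpha$, put
$$
Z_x^\alpha:=\frac1{Nf(x)}\sum_i\mathcal L_x(X_i)u_x(X_i)^\alpha(\delta_{Y_i}-P_{X_i}),\qquad Z_x:=Z_x^0 .
$$

**Lemma B.1 (Expected fluctuation in a cell).** *Assume Conditions K1, B1, D1 and M2. For every $\alpha$, uniformly over cells $\mathcal C$ and over all conditional laws,*
$$
\mathbb E\sup_{x\in\mathcal C}\Big|\sum_i\varepsilon_i\mathcal L_x(X_i)u_x(X_i)^\alpha\Big|\le C_\alpha\sqrt N,\qquad \mathbb E\sup_{x\in\mathcal C}\|Z_x^\alpha\|_n\le C_\alpha\epsilon_n .
$$
*Under Condition M3, the second expectation is $o(\epsilon_n)$.*

*Proof.* Let $B$ be the closed ball of radius $3h$ concentric with $\mathcal C$, and let $k$ be the number of design points in $B$. Only these points contribute, and $\mathbb Ek\le CN$. For $\tau\le1$, the cell has a $\tau h$-net of size at most $C\tau^{-d}$.

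For $z\in B$, the maps $x\mapsto u_x(z)^\alpha$ and $x\mapsto\theta_x(z)^{-1}u_x(z)^\alpha$ are bounded and $C_\alpha/h$-Lipschitz on $\mathcal C$. The corresponding classes have polynomial sup-norm covering numbers. Their Rademacher averages over the $k$ points are therefore at most $C_\alpha\sqrt k$. In the VC case the same bound holds for $\{\mathcal L_x\}$.

In the bounded variation case, $K$ is a difference of two bounded nonincreasing functions vanishing on $(1,\infty)$. Let $K_0$ be one of them, extended by $K_0(0)$ to negative arguments. If $x'$ is a net point within $\tau h$ of $x$, then
$$
K_0(d_{\mathcal M}(x',z)/h+\tau)\le K_0(d_{\mathcal M}(x,z)/h)\le K_0(d_{\mathcal M}(x',z)/h-\tau).
$$
In polar coordinates, the squared $L^2(P_X)$ width of this bracket is at most
$$
Ch^d\int_0^2\{K_0(t-\tau)-K_0(t+\tau)\}\,dt\le C\tau h^d .
$$
The bracketing inequality with envelope $C\mathbf 1_B$ now bounds the Rademacher average of $\{K(d_{\mathcal M}(x,\cdot)/h):x\in\mathcal C\}$ by $C\sqrt N$. In either case, (A.2) gives the first assertion.

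For the second assertion, symmetrize conditionally on the design and apply (A.2) to the $k$ relevant observations. This gives
$$
\mathbb E\sup_{x\in\mathcal C}\|Z_x^\alpha\|_n\le\frac{C_\alpha}N\big\{\sqrt N+\mathbb E\,\mathfrak R_k(\mathcal G_n)\big\}\le C_\alpha\Big\{\frac{1+J(r_n)}{\sqrt N}+\gamma_n\epsilon_n\Big\},
$$
where we used $\mathfrak R_k(\{\ell_y\})\le\gamma_n^2(k+N)$. Both remaining claims follow from $\log(1/r_n)\le C\log n$. ∎

**Lemma B.2 (Linearization).** *Under the conditions of Theorem 4.1, $\|\tilde P_x-P_x\|_*\le Ch^2$. For each $\eta$ and all large $n$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which, for all $x\in\mathcal K$, the weights are defined and*
$$
\|Z_x\|_n\le C\epsilon_n,\qquad \|\hat P_x-\tilde P_x-Z_x\|_n\le\eta\epsilon_n .
$$

*Proof.* Let $G$ be one of the functions in Condition D2. For $|u|\le1$, write
$$
G(\mathrm{Exp}_xhu)=G(x)+h\langle\nabla G(x),u\rangle+h^2F(u). \tag{B.1}
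$$
Then $F(0)=0$ and $F$ is $C$-Lipschitz. The vector $\int u\,d\nu_x$ is zero if $s=1$, and it is $O(h)$ if $s=0$. This proves the first claim.

By the Arzelà–Ascoli and Weierstrass theorems, finitely many polynomials approximate all such $F$ uniformly within $\eta$. Let $p\ge2$ exceed their degrees. Cover $\mathcal K$ by $Ch^{-d}=o(n)$ cells. In each cell, apply (A.1) with $t=3\log n$ and with $v,b$ of order $1/N$, using Lemma B.1.

Outside an event of probability $n^{-2}$, the following then hold for all $x$. Every kernel window contains at most $CN$ design points. We have $\|Z_x^\alpha\|_n\le C\epsilon_n$ for $|\alpha|\le1$. For $|\alpha|\le p$,
$$
\frac1N\sum_i\mathcal L_x(X_i)u_x(X_i)^\alpha=\int K(|u|)u^\alpha f(\mathrm{Exp}_xhu)\,du+O(\lambda_n). \tag{B.2}
$$

After division by $N$, the matrix defining the weights thus tends to $f(x)$ if $s=0$, and to $f(x)\operatorname{diag}(1,\kappa_2I_d)$ if $s=1$. Hence
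$$
w_i(x)=\frac{\mathcal L_x(X_i)}{Nf(x)}\{1+a_0(x)+a(x)^\top u_x(X_i)\},\qquad |a_0(x)|+|a(x)|=o(1).
$$
It follows that $\sum_i|w_i(x)|\le C$ and that $\|\sum_iw_i(x)(\delta_{Y_i}-P_{X_i})-Z_x\|_n=o(\epsilon_n)$.

Let $\hat\nu_x:=\sum_iw_i(x)\delta_{u_x(X_i)}$. By (B.2), the measure $\hat\nu_x-\nu_x$ has mass zero, first moments $O(\lambda_n)$, and moments $o(1)$ of every order below $p$. For $s=1$ its first moments vanish exactly. Integrating (B.1) against it gives
$$
\Big\|\sum_iw_i(x)P_{X_i}-\tilde P_x\Big\|_*\le O(h\lambda_n)+\{C\eta+o(1)\}h^2 .
$$
Replacing $\eta$ by a small multiple of itself completes the proof. ∎

*Proof of Theorem 4.1.* On $\Omega_n$ we have $\|\hat P_x-P_x\|_n\le C\epsilon_n$ for all $x$. Apply Lemma A.1 with $Q=P_x$ and $y_0=m_\oplus(x)$. The almost sure bound follows from the Borel–Cantelli lemma. ∎

## C Proof of the Exact Uniform Error

**Lemma C.1 (Sharp fluctuation in a cell).** *Assume the conditions of Theorem 4.1 and Conditions D3 and M3. The kernel may be signed. Fix $\eta$. For large $n$, every cell $\mathcal C$ and every $t\in[0,2\log n]$, with probability at least $1-e^{-t}$,*
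$$
Z_x\phi\le\sigma_n(x)\sqrt{2t}\;\mathrm{sd}_{P_x}\phi+\eta\epsilon_n\qquad\text{for all }x\in\mathcal C,\ \phi\in\Phi_n .
$$

*Proof.* Change to normal coordinates, with $z=\mathrm{Exp}_xhu$. By Condition D3, uniformly in $\phi\in\Phi_n$,
$$
\operatorname{Var}(Z_x\phi)=\frac1{Nf(x)^2}\int K(|u|)^2\frac{f(z)}{\theta_x(z)}(\mathrm{sd}_{P_z}\phi)^2du=\sigma_n^2(x)\{(\mathrm{sd}_{P_x}\phi)^2+o(1)\}.
$$
Consider
$$
T:=\sup_{x\in\mathcal C,\ \phi\in\Phi_n}\frac{|Z_x\phi|}{\sigma_n(x)(\mathrm{sd}_{P_x}\phi+\eta)} .
$$
For large $n$, (A.1) applies with $v=1$ and $b=C/(\eta\sqrt N)$. Lemma B.1 gives $\mathbb ET=o(\sqrt N\epsilon_n)$. Also $bt=O(\sqrt N\lambda_n^2)=o(\sqrt N\epsilon_n)$. Hence $T\le\sqrt{2t}+o(\sqrt N\epsilon_n)$ with probability at least $1-e^{-t}$.

Since $\sigma_n(x)\sqrt{2t}\le C\lambda_n$, this proves the claim with $C\eta$ in place of $\eta$, which suffices. ∎

*Proof of Theorem 4.2.* We start with two observations. Let $t\le2\log n$, and let $Q$ be admissible in the definition of $W_n(x,t)$. Then $\|Q-P_x\|_*\le C\epsilon_n$, so (2.1) places $m(Q)$ within $Cr_n$ of $m_\oplus(x)$. Lemma A.1 therefore gives
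$$
\|\hat P_x-Q\|_n\le C\eta\epsilon_n\quad\Longrightarrow\quad d_{\mathbb M}(\hat m_{h,s}(x),m(Q))\le C\eta^{1/\beta}r_n . \tag{C.1}
$$
Next, if $\xi$ is admissible at level $t'$ and $t<t'$, then $\sqrt{t/t'}\,\xi$ is admissible at level $t$. By (2.1),
$$
0\le W_n(x,t')-W_n(x,t)\le C\Big(\frac{t'-t}{\log n}\Big)^{1/(2\beta-2)}r_n . \tag{C.2}
$$
Fix an integer $k\ge1$, and put $\zeta:=\eta^{1/\beta}+k^{-1/(2\beta-2)}$. The constants below do not depend on $k$.

*Upper bound.* Let $t_j:=j\log n/k$. Define
$$
\mathcal K_j:=\{x\in\mathcal K:W_n(x,t_j)>\varrho_n\}\quad(0\le j<k),\qquad \mathcal K_k:=\mathcal K .
$$
Taking singletons in (4.1) shows that $\mathcal K_0$ is empty.

Every separated $S\subset\mathcal K_j$ has $|S|\le e^{t_j}$. For $j<k$, a larger set would have $\min_SW_n(x,\log|S|)>\varrho_n$, contradicting (4.1). For $j=k$, use $Ch^{-d}\le n$. Thus $\mathcal K_j$ is covered by at most $e^{t_j}$ cells. Apply Lemma C.1 to these cells with $t=t_{j+1}$. With probability at least $1-kn^{-1/k}-n^{-2}$, all the resulting inequalities hold and $\Omega_n$ occurs.

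On this event, fix $x$, and let $j\ge1$ be the least index with $x\in\mathcal K_j$. Since $\|\tilde P_x-P_x\|_{\rm TV}=o(1)$,
$$
(\hat P_x-\tilde P_x)\phi\le\sigma_n(x)\sqrt{2t_{j+1}}\;\mathrm{sd}_{\tilde P_x}\phi+3\eta\epsilon_n,\qquad\phi\in\Phi_n .
$$
Lemma A.2 provides $Q=(1+\xi)\tilde P_x$ with $\|\hat P_x-Q\|_n\le C\eta\epsilon_n$. This law is admissible for $W_n(x,t_{j+1})$, because $|\xi|\le C\lambda_n/\eta\to0$. By (C.1) and (C.2),
$$
d_{\mathbb M}(\hat m_{h,s}(x),m_\oplus(x))\le W_n(x,t_{j-1})+C\zeta r_n\le\varrho_n+C\zeta r_n .
$$

*Lower bound.* Choose $S$ attaining (4.1) within $\eta r_n$, and put $t:=(\log|S|-\log n/k)_+$. By (C.2), Lemma A.2(i) and (2.1), for every $x\in S$ there is $Q_x=(1+\xi_x)\tilde P_x$, admissible for $W_n(x,t)$, such that
$$
|\xi_x|\le C\lambda_n/\eta,\qquad d_{\mathbb M}(m(Q_x),m_\oplus(x))\ge\varrho_n-C\zeta r_n . \tag{C.3}
$$
We show that, with probability tending to one, $Z_x$ is close to $\xi_x\tilde P_x$ for some $x\in S$.

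Define
$$
\Xi_x(z,\omega):=\|K\|_2^{-2}K(d_{\mathcal M}(x,z)/h)\{\xi_x(\omega)-P_z\xi_x\}.
$$
Let $\Pi_x$ be the associated likelihood ratio and $\mathbb P^x$ the tilted law. By Condition D3 and (C.3),
$$
n\mathbb E\,\Xi_x^2=\sigma_n^{-2}(x)\{\tilde P_x\xi_x^2+o(\lambda_n^2)\}\le2t+o(\log n). \tag{C.4}
$$

Under $\mathbb P^x$, the conditional mean of $Z_x$ given the design is
$$
\sum_i\frac{\mathcal L_x(X_i)K(d_{\mathcal M}(x,X_i)/h)}{Nf(x)\|K\|_2^2}\,(\xi_x-P_{X_i}\xi_x)P_{X_i}.
$$
The coefficients are nonnegative, and their sum has mean $1+o(1)$ and variance $O(1/N)$. Each measure with a nonzero coefficient is within $o(\lambda_n)$ of $\xi_x\tilde P_x$ in total variation. By Lemma B.1 for the tilted model, $Z_x$ differs from its conditional mean by $o_{\mathbb P}(\epsilon_n)$ in $\|\cdot\|_n$. Together with Lemma A.3 and (C.4), this shows that the events
$$
E_x:=\Big\{\|Z_x-\xi_x\tilde P_x\|_n\le\eta\epsilon_n,\quad \log\Pi_x\le t+\frac{\log n}{2k}\Big\}
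$$
satisfy $\min_{x\in S}\mathbb P^x(E_x)\to1$.

If $t=0$, take $\xi_x=0$. Then $\mathbb P^x=\mathbb P$, so $\mathbb P(E_x)\to1$.

If $t>0$, let $\mathbf X$ denote the design. The bound on $\Pi_x$ in $E_x$ gives
$$
\sum_{x\in S}\mathbb P(E_x\mid\mathbf X)\ge n^{1/(2k)}\,\frac1{|S|}\sum_{x\in S}\mathbb P^x(E_x\mid\mathbf X).
$$
The average on the right tends to one in probability, since the tilts preserve the design. The kernel windows are disjoint, so the events $E_x$ are conditionally independent. Hence
$$
\mathbb P\Big(\bigcap_{x\in S}E_x^c\Big)\le\mathbb E\exp\Big\{-\sum_{x\in S}\mathbb P(E_x\mid\mathbf X)\Big\}\to0 .
$$

On $E_x\cap\Omega_n$ we have $\|\hat P_x-Q_x\|_n\le2\eta\epsilon_n$. Then (C.1) and (C.3) give $\Delta_n\ge\varrho_n-C\zeta r_n$. Since $\zeta$ can be made arbitrarily small, the theorem follows. ∎

*Proof of Corollary 4.1.* By Remark 4.1 and Proposition E.2, Theorem 4.2 applies with $\beta=2$. Let $Q=(1+\xi)\tilde P_x$ be admissible for $W_n(x,t)$, where $t\le2\log n$.

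In case (H), $m(Q)-m_\oplus(x)=QI_x$. In case (R), the gradient of $Q\ell_y$ at $m_\oplus(x)$ is $-H_xQI_x$. Its Hessian is $H_x+o(1)$ within distance $C\epsilon_n$ of that point, and $H_x\succeq2cI$. The first-order condition at $m(Q)$ then gives $\mathrm{Log}_{m_\oplus(x)}m(Q)=QI_x+o(\epsilon_n)$.

In both cases $P_xI_x=0$, and Taylor's formula gives $\tilde P_xI_x=h^2b_s(x)+o(h^2)$. For a unit vector $e$, the supremum of $\langle e,\tilde P_x(\xi I_x)\rangle$ over centered $\xi$ with $\tilde P_x\xi^2\le a^2$ is
$$
a\,\mathrm{sd}_{\tilde P_x}\langle e,I_x\rangle=a\{\langle e,V_xe\rangle^{1/2}+o(1)\}.
$$
By Lemma A.2(i), the restriction $|\xi|\le\delta_0$ changes this by $o(a)$ as $a\to0$. Therefore
$$
W_n(x,t)=\sup_{|e|=1}\big\{h^2\langle e,b_s(x)\rangle+\sigma_n(x)\sqrt{2t\langle e,V_xe\rangle}\big\}+o(\epsilon_n).
$$

Every separated set has $\log|S|\le d\log(1/h)+C$. Conversely, fix $r>0$. Each set $\mathcal K\cap B(x,r)$ with $x\in\mathcal K$ contains a separated set with $\log|S|\ge d\log(1/h)-C_r$, because $\mathcal K$ is compact and is the closure of its interior. Since $f$, $b_s$ and $V_x$ are continuous, letting $r\downarrow0$ identifies (4.1) with the stated expression up to $o(\epsilon_n)$. ∎

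## D Proof of the Exact Minimax Risk

The next lemma is a radial form of the optimal recovery duality of Donoho (1994). We prove the version needed here.

**Lemma D.1.** *The infimum of $\mathsf A(K)$ over Lipschitz kernels satisfying Condition K1 is $\mathsf A_d$. The minimum over nonnegative kernels is $\mathsf A_d^+$, and it is attained by the Epanechnikov kernel. Moreover, $\mathsf A_d<\mathsf A_d^+$.*

*Proof.* Let $A$ be the infimum of $\mathsf B(K)+\|K\|_2$ over compactly supported Lipschitz $K$ with $\int K(|u|)du=1$. By rescaling, $A$ is the infimum in the statement. The requirement $\kappa_2\ne0$ can be met by an arbitrarily small perturbation.

For smooth even $\varphi$, Taylor's formula gives
$$
\int K(|u|)\varphi(|u|)\,du=\varphi(0)+\int_0^\infty\varphi''(\tau)k_K(\tau)\,d\tau .
$$
Hence $\mathsf A_d\le A$.

For the converse, consider the pairs $(k_K,K)$ with $K$ compactly supported and Lipschitz. They form a subspace of $L^1\oplus L^2$, equipped with the sum norm. On this subspace, the functional $A\int K(|u|)du$ has norm at most one. By the Hahn–Banach theorem, there are $q$ and $\varphi_*$ with $|q|\le1$ and $\|\varphi_*\|_2\le1$ such that
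$$
A\int K(|u|)\,du=\int_0^\infty q(\tau)k_K(\tau)\,d\tau+\int\varphi_*(|u|)K(|u|)\,du
$$
for all such $K$. Consequently, $\varphi_*(r)=A-\int_0^r(r-\tau)q(\tau)\,d\tau$ almost everywhere.

The even extension of this function is $C^1$ with a 1-Lipschitz derivative. It is also square integrable on $[1,\infty)$, so it and its derivative are bounded. Multiply it by a slowly varying cutoff, mollify, and divide by a constant close to one. This gives functions admissible for $\mathsf A_d$ whose values at zero tend to $A$. Thus $\mathsf A_d=A$.

Let $\varphi_+(r):=(\mathsf A_d^+-r^2/2)_+$. Direct integration gives $\|\varphi_+\|_2=1$. For $K\ge0$ we have $\mathsf B(K)=\frac12\int|u|^2K(|u|)du$, so
$$
\mathsf A_d^+\le\int K(|u|)\{|u|^2/2+\varphi_+(|u|)\}\,du\le\mathsf B(K)+\|K\|_2 ,
$$
with equality for $K\propto\varphi_+$.

Finally, $|\varphi_*(r)|\ge(\mathsf A_d-r^2/2)_+$. Equality cannot hold everywhere, because $\varphi_*$ is $C^1$. Hence $\|(\mathsf A_d-r^2/2)_+\|_2<1$, which means that $\mathsf A_d<\mathsf A_d^+$. ∎

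*Proof of Theorem 4.3(ii).* Apply Taylor's formula along geodesics of length $\rho/3$. With (4.2), it gives $|\nabla P_z\phi|\le C\|\phi\|_\infty$ on $\mathcal K^{\rho/2}$. After shrinking $\rho$, Conditions D2 and D3 therefore hold uniformly over $\mathfrak P_\delta$.

For $\phi\in\Phi_n$ and a unit vector $e$, let $G_e(\tau):=P_{\mathrm{Exp}_x(h\tau e)}\phi$. The linear Taylor term cancels by symmetry, so $(\tilde P_x-P_x)\phi$ is the average over $e$ of $\int_0^1G_e''(\tau)k_K(\tau)d\tau$. Thus
$$
(\tilde P_x-P_x)\phi\le Lh^2\mathsf B(K)\{\mathrm{sd}_{P_x}\phi+o(1)\}.
$$

Apply Lemma C.1 with $t=(1+\eta)d\log(1/h)$ to a cover by $Ch^{-d}$ cells, and use Lemma B.2. With probability tending to one, for all $x\in\mathcal K$ and $\phi\in\Phi_n$,
$$
(\hat P_x-P_x)\phi\le a_n\,\mathrm{sd}_{P_x}\phi+3\eta\epsilon_n,\qquad a_n:=Lh^2\mathsf B(K)+\|K\|_2\sqrt{\frac{2t}{Nf_{\min}}} .
$$
For the stated bandwidth, $a_n\le\{\sqrt{1+\eta}+o(1)\}\mathsf A(K)\psi_n$ and $\epsilon_n\asymp\psi_n$.

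Lemma A.2 provides $Q'=(1+\xi)P_x$ with $P_x\xi^2\le a_n^2$, $\|\xi\|_\infty=o(1)$ and $\|\hat P_x-Q'\|_n\le C\eta\epsilon_n$. Write $P_x=(1+\xi_0)Q$ with $Q\in\mathcal Q$ and $|\xi_0|\le\delta$. Then $Q'\in\mathcal N_{2\delta}(Q)$ for large $n$, so
$$
d_{\mathbb M}(m(Q'),m_\oplus(x))\le\Lambda_{2\delta}\|\xi(1+\xi_0)\|_{L^2(Q)}\le\sqrt{1+\delta}\,\Lambda_{2\delta}\,a_n .
$$
By Lemma A.1, $\Delta_n\le\sqrt{1+\delta}\,\Lambda_{2\delta}a_n+C\sqrt\eta\,\psi_n$ with probability tending to one, uniformly over $\mathfrak P_\delta$.

By Theorem 4.1, the exceptional event contributes at most $o(\psi_n)+Dn^{-2}$ to the expectation. Let $\eta\downarrow0$. The last assertion of (ii) is Lemma D.1. ∎

*Proof of Theorem 4.3(i).* The upper bound follows from (ii). If $\mathcal Q$ is closed under reweighting, then $\mathfrak P_\delta$ does not depend on $\delta$, so the final assertion follows from the two bounds. For the lower bound we may assume $\Lambda>0$. Fix $\eta<\min(\delta,\Lambda)$.

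*Step 1: a least favorable segment.* Choose $Q\in\mathcal Q$ and centered $\xi,\xi'$, bounded by $\eta/2$, whose ratio in the definition of $\Lambda_{\eta/2}$ exceeds $\Lambda-\eta$. Put
$$
l:=\|\xi'-\xi\|_{L^2(Q)},\qquad \zeta:=(\xi'-\xi)/l,\qquad Q_\tau:=(1+\xi+\tau\zeta)Q .
$$
For $\tau$ in a neighborhood of $[0,l]$, we have $Q_\tau\in\mathcal N_\eta(Q)$. On that neighborhood, $\tau\mapsto m(Q_\tau)$ is Lipschitz by (2.1), and
$$
Q_\tau\big(dQ_{\tau+a}/dQ_\tau-1\big)^2\le a^2/(1-\eta). \tag{D.1}
$$

Given any positive sequence $a_n\to0$, cut $[0,l]$ into intervals of length $a_n$ and one shorter interval. The shorter interval moves the mean by $o(1)$. By the triangle inequality, for large $n$ there is $\tau_n\in[0,l]$ with
$$
d_{\mathbb M}(m(Q_{\tau_n}),m(Q_{\tau_n+a_n}))\ge(\Lambda-\eta)a_n . \tag{D.2}
$$
This step takes the place of differentiability of the mean.

*Step 2: bump models.* Choose an open ball $O\subset\mathcal K$ on which $f\le(1+\eta)f_{\min}$. Let $\varphi\in C_c^\infty(\mathbb R)$ be even with $|\varphi''|\le1$, and let $b=b_n\to0$. There are $q\asymp b^{-d}$ points $x_j$ such that the functions
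$$
\chi_j(z):=(1-\eta)Lb^2\varphi(d_{\mathcal M}(x_j,z)/b)
$$
are supported in disjoint closed balls centered at the $x_j$ and contained in $O$.

The Euclidean Hessian of $\varphi(|u|)$ has eigenvalues $\varphi''(|u|)$ and $\varphi'(|u|)/|u|$, which lie in $[-1,1]$. By Section 2.1, $\|\nabla^2\chi_j\|_{\rm op}\le\sqrt{1-\eta}\,L$ for large $n$. Also, $|Q(\zeta\phi)|\le\mathrm{sd}_Q\phi\le(1-\eta)^{-1/2}\mathrm{sd}_{Q_\tau}\phi$. Hence, for $\tau\in[0,l]$ and any signs $\vartheta_j$, the model
$$
P_z=Q_{\tau+\sum_j\vartheta_j\chi_j(z)} \tag{D.3}
$$
belongs to $\mathfrak P_\delta$.

*Step 3: recovering the signs.* Let $\varphi$ be admissible for $\mathsf A_d$, with $\varphi(0)>0$. Take
$$
b=(v_n/L)^{2/(d+4)},\qquad a_n=2(1-\eta)\varphi(0)\psi_n,\qquad \tau=\tau_n+a_n/2 .
$$
Since $Lb^2=\psi_n$, the value $m_\oplus(x_j)$ is one of the two means in (D.2), according to the sign $\vartheta_j$. An estimator with uniform error below $(\Lambda-\eta)a_n/2$ therefore recovers every sign.

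Let $\mathbb P_0$ be the model $P_z\equiv Q_\tau$. Let $\Pi_j^\pm$ be the likelihood ratios for adding the single bump $\pm\chi_j$. By (D.1), the quantity $V$ of Lemma A.3 satisfies
$$
V\le\frac n{1-\eta}\int\chi_j^2f\,dv_g\le\{1-\eta^2+o(1)\}\,nv_n^2f_{\min}=2\{1-\eta^2+o(1)\}\log q .
$$
So $\min(\Pi_j^+,\Pi_j^-)\ge q^{-1+\eta^2/2}$ with $\mathbb P_0$-probability tending to one, uniformly in $j$.

Give the signs independent uniform priors. Conditionally on the design $\mathbf X$, the $q$ testing problems are independent. Their Bayes errors are $\pi_j=\frac12\mathbb E_0\{\min(\Pi_j^+,\Pi_j^-)\mid\mathbf X\}$, and
$$
\sum_j\pi_j\ge\tfrac12q^{\eta^2/2}\{1-o_{\mathbb P}(1)\}.
$$
The probability of recovering every sign is thus at most $\mathbb E\prod_j(1-\pi_j)\to0$. It follows that
$$
\liminf_n\mathcal R^*_{n,\delta}/\psi_n\ge(\Lambda-\eta)(1-\eta)\varphi(0).
$$
Let $\eta\downarrow0$ and $\varphi(0)\uparrow\mathsf A_d$. ∎

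*Proof of Theorem 4.3(iii).* Again assume $\Lambda>0$. Use Steps 1 and 2 with $b=h$, and with a profile $\varphi$ that equals $r^2/2$ on $[0,1]$. The points $x_j$ are then separated. Put
$$
a_n:=(1-\eta)\Big\{Lh^2\mathsf B(K)+\|K\|_2\sqrt{\frac{2\log q}{(1+\eta)Nf_{\min}}}\Big\}.
$$
In (D.3), take $\tau=\tau_n$ and all signs positive. These models satisfy the conditions of Theorem 4.2 with fixed constants. In particular, $\tilde P_x\in\mathcal N_\eta(Q)$, so Condition M4 holds with radius $\delta_0/4$.

We have $P_{x_j}=Q_{\tau_n}$ and $\tilde P_{x_j}=Q_{\tau_n+(1-\eta)Lh^2\mathsf B(K)+o(h^2)}$. By (D.1), a further shift by the second summand of $a_n$ is admissible for $W_n(x_j,\log q)$. By (D.2) and Theorem 4.2,
$$
\Delta_n\ge(\Lambda-\eta)a_n-o_{\mathbb P}(\epsilon_n).
$$

Along indices with $h\ge n^{-1/(d+4)}\log n$, we have $a_n\asymp\epsilon_n\asymp h^2$ and $h^2/\psi_n\to\infty$. Along the remaining indices, $\log q\ge\{d/(d+4)-o(1)\}\log n$. There, too, $a_n\asymp\epsilon_n$, and (4.3) gives
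$$
a_n\ge\{1-o(1)\}(1-\eta)(1+\eta)^{-1/2}\mathsf A(K)\psi_n .
$$
Apply Lemma D.1 and let $\eta\downarrow0$. ∎

*Proof of Corollary 4.2.* In a Hadamard space, the Fréchet mean is 1-Lipschitz for the 1-Wasserstein distance (Sturm, 2003, Theorem 6.3). By Kantorovich duality,
$$
d_{\mathbb M}\big(m((1+\xi)Q),m((1+\xi')Q)\big)\le\sup_{\phi\ \text{1-Lipschitz}}Q\{(\xi-\xi')\phi\}.
$$
A 1-Lipschitz $\phi$ has $\mathrm{sd}_Q\phi\le\min(\sigma,D/2)$, so $\Lambda\le\min(\sigma,D/2)$.

Conversely, let $Q=(\delta_y+\delta_{y'})/2$ with $d_{\mathbb M}(y,y')=2a<\min(2\sigma,D)$. The reweighting with values $\pm\tau$ has $L^2(Q)$ norm $\tau$, and it moves the mean by $a\tau$ along the geodesic. Hence $\Lambda\ge a$. The risk formula follows from Theorem 4.3(i). ∎

## E Verification of Auxiliary Conditions

**Proposition E.1.** *The hypotheses of Theorem 4.4 of IJ imply those of Theorem 4.1.*

*Proof.* Normalizing $K$ does not change the weights. Their Conditions U-K1 and U-B1 therefore give K1 and B1, while U-D1 and U-D3 give D1. Their Condition U-D4 bounds the first two derivatives of $g_\omega(z)=dP_z/dP_Y(\omega)$ uniformly in $\omega$. Differentiation under the integral then gives D2.

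Their response space is totally bounded, hence bounded and separable. Their local margin and uniform separation for $P_x$ combine to give our Condition M1. Approximation by finite nets gives $\mathfrak R_k(\{\ell_y\})=o(k)$.

Their Condition U-M4 implies that every small ball centered in a fixed neighborhood of $m_\oplus(\mathcal K)$ is covered by a bounded number of balls of one quarter the radius. As in their Appendix E, recentering and iterating shows that this neighborhood has $\tau$-covering number at most $C\tau^{-p}$ for some $p$.

Take $\mathbb M_0=m_\oplus(\mathcal K)$ and $r_0$ small. Elements of $\mathcal G(r)$ are $C/r$-Lipschitz functions of $(y,y')$ in the sup norm. So $\mathcal G(r)$ has covering numbers at most $(C/(\tau r))^{2p}$, and the entropy integral gives $J(r)=O(\sqrt{\log(1/r)})$. ∎

**Proposition E.2.** *Conditions M2 and M3 hold with $\mathbb M_0=\mathbb M$ and $J(r)=O(1)$ if $\mathbb M$ is one of the following:*

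*(a) a bounded subset of a Hilbert space;*

*(b) a bounded subset of a metric space whose underlying set and distance are definable in an o-minimal expansion of the real field;*

*(c) a compact subset of a complete Riemannian manifold that contains no pair of cut points.*

*Moreover, (R), Condition D3 and $K\ge0$ imply Condition M4, after decreasing $c$.*

*Proof.* In case (a), elements of $\mathcal G(r)$ have the form $a+\langle v,\omega\rangle$ with $a$ and $v$ uniformly bounded. The same is true of $\ell_y(\omega)-|\omega|^2$. Both Rademacher bounds follow from $\mathbb E|\sum_{i\le k}\varepsilon_i\omega_i|\le C\sqrt k$.

In case (b), the classes $\{\ell_y\}$ and $\bigcup_r\mathcal G(r)$ are bounded and are contained in definable families. They are therefore VC-subgraph (Laskowski, 1992), and their Rademacher averages are $O(\sqrt k)$. The spherical and affine-invariant distances are definable in $\mathbb R_{\rm an,exp}$. The distance in a tree space with a fixed number of leaves is semialgebraic, since geodesics are polygonal with a bounded number of pieces.

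In case (c), the first part of M2 follows from compactness. The squared distance is smooth near $\mathbb M\times\mathbb M$. For small $r_0$, write $y=\mathrm{Exp}_{y'}(te)$ with $|e|=1$. The corresponding element of $\mathcal G(r)$ is
$$
\frac t{t+r}\int_0^1\partial_a\ell_{\mathrm{Exp}_{y'}(ae)}\big|_{a=\tau t}\,d\tau .
$$
In the sup norm, this is a Lipschitz function of $(t/(t+r),t,y',e)$, which ranges over a compact subset of a finite-dimensional manifold. The covering numbers are thus polynomial, uniformly in $r$.

For the last claim, $m_\oplus$ is continuous by (2.1), so $m_\oplus(\mathcal K)$ is a compact subset of the interior of $\mathbb M$. If $\|Q-P_x\|_{\rm TV}$ is small, then $Q\ell_y$ is uniformly $C^2$-close to $P_x\ell_y$ as a function of $y$. It is therefore uniformly strongly convex on a fixed small ball around $m_\oplus(x)$. By M1, outside the ball of half that radius it exceeds its central value by a fixed amount. Hence $Q\in\mathcal V(c',2)$ for a fixed $c'>0$. Condition D3 shows that this applies to all $Q\in\mathcal N_{\delta_0}(\tilde P_x)$ when $h$ and $\delta_0$ are small. ∎
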